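# A Square-Root Law for Normalized Multi-Hop Similarity in Bipartite Network Embedding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GEBE framework of Yang, Shi, Huang and Xiao lets any probability mass function (PMF) on path lengths define a kernel $H$ on a bipartite graph. It measures node similarity by the cosines $H_{il}/\sqrt{H_{ii}H_{ll}}$. The normalizers $H_{ii}$ can span exponentially many scales, so a normwise approximation of $H$ need not preserve these cosines.

We show that the cost of preserving them is governed by the square root of $\Delta=\ln(\max_iH_{ii}/\min_iH_{ii})$. Consider any PMF on $\{0,\dots,\tau\}$ and any graph with $m$ edges and polynomially bounded integer weights. Our randomized algorithm returns an embedding of dimension $O(\epsilon^{-2}\log^3(m+\tau))$ that preserves every similarity within $\epsilon$, in time $(m+\tau)^{1+o(1)}\epsilon^{-2}\sqrt{1+\Delta}$. The earlier bounds known to us are at least linear in $\Delta$, up to logarithms.

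Under the directed $k$-Cycle hypothesis, the square root is optimal for each PMF separately, in the regime $\tau\le m$ and $\Delta=m^{\gamma+o(1)}$ with $0<\gamma<2/3$.

**KEYWORDS:** Bipartite Graphs; Network Embedding; Matrix Functions; Fine-Grained Complexity

## 1 INTRODUCTION

Bipartite network embedding (BNE) represents the nodes of a two-sided graph by short vectors. Yang et al. [1] proposed a generic target for these vectors. From the weight matrix $W$ and a PMF $\omega$ they form $H=\sum_\ell\omega(\ell)(WW^\top)^\ell$. The embedding should preserve two quantities: the cosines of $H$, called multi-hop homogeneous similarity (MHS), and the entries of $HW$, called multi-hop heterogeneous proximity (MHP). They aim to do so in nearly linear time.

Their algorithms keep the leading eigenvectors of $H$. This approximates $H$ in norm, but MHS divides each row by its own scale. For example, a connected component that carries none of the leading eigenvectors receives zero vectors.

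Faster methods for matrix functions [2, 3] meet the same difficulty. Their guarantees are normwise, so resolving the smallest row requires accuracy $e^{-\Omega(\Delta)}$, and their cost bounds then grow at least linearly in $\Delta$. Direct propagation is accurate in every row, but it makes $\tau$ passes over the graph, and $\tau$ is at least $\Delta$ up to a logarithm. We therefore ask what the generic measure costs to compute, and how that cost depends on the PMF.

Our contributions are as follows. Throughout, weights are polynomially bounded integer multiples of a common unit.

- We apply any polynomial in $WW^\top$ to a vector, with an error guarantee for each row, at a cost proportional to the square root of the logarithmic dynamic range (Theorem 3.1).
- For every finitely supported PMF, we obtain an embedding that preserves all MHS scores and all normalized MHP scores within $\epsilon$ (Theorem 3.2).
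- For each PMF in the regime stated in the abstract, we show that a polynomial improvement would detect directed $k$-cycles in time $m^{2-\Omega(1)}$, with an exponent independent of $k$ (Theorem 5.1).

The results are asymptotic. The hidden overheads are large, and we report no experiments.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $W$, $\sigma$ | Weight matrix and its largest singular value |
| $n$, $m$, $N$ | $\lvert U\rvert$, $\lvert E\rvert$, and $m+\tau$ |
| $f$ | Generating function $\sum_{\ell\le\tau}\omega(\ell)x^\ell$ |
| $\Delta$ | $\ln(\max_iH_{ii}/\min_iH_{ii})$ |
| $h$, $\delta$ | Number of time steps, and hops per step |
| $\rho$, $\mathcal E^\kappa$ | Row scale (Eq. (2)) and its envelopes (Eq. (4)) |

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph without isolated nodes. Each edge weight is between $1$ and $N^c$ whole units, where $c$ is an arbitrary fixed constant. Hidden constants may depend on $c$.

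A quantity is *small* if it is $N^{o(1)}$, and "poly" means $N^{O(1)}$. "With high probability" means with probability at least $1-N^{-c}$. Numbers are stored in floating point with a small number of bits.

We write $e_i$ for a basis vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $A[S]$ for a principal submatrix. Vectors on a subset of nodes are extended by zero. Absolute values, minima and inequalities of vectors are entrywise.

### 2.2 Multi-Hop Similarity and Proximity

Following [1], put $H=f(WW^\top)$. The MHS of $u_i,u_l\in U$ is

$$s(u_i,u_l)=H_{il}/\sqrt{H_{ii}H_{ll}}.$$

The MHP matrix is $P=HW$. For two nodes of $V$ we use the cosines of $H'=W^\top HW$.

### 2.3 Instantiation of the Dynamic Range

Let $a\le\min_i(WW^\top)_{ii}$ be nonnegative. Since $W\ge0$, we have $f(a)\le H_{ii}\le f(\sigma^2)$. Hence

$$\Delta\le\ln\big(f(\sigma^2)/f(a)\big).\tag{1}$$

This gives the following bounds.

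- For a truncated Poisson PMF with parameter $\lambda$, $\Delta\le\lambda\sigma^2$.
- For a truncated Geometric PMF with $(1-\alpha)\sigma^2\le1$, or a Uniform PMF with $\sigma\le1$, $\Delta\le\ln(\tau+1)$.
- For every PMF, $\Delta=O(\tau\log N)$.

If $G$ is connected, every PMF also satisfies $\Delta=O(\mathrm{diam}(G)\log N)$. Indeed, $H_{ii}\ge f(\sigma^2)y_i^2$ for the unit Perron vector $y$ of $WW^\top$, and neighboring entries of $y$ differ by at most a poly factor.

## 3 SOLUTION OVERVIEW

Our main tool is the following theorem. All proofs are in Appendix A.

**Theorem 3.1.** *Let $W$ be as in Section 2.1. Given reals $c_0,\dots,c_\tau$, a unit vector $b$ and $\Delta'\ge1$, one can compute in time $N^{1+o(1)}\sqrt{\Delta'}$ a vector $y$ such that, with high probability, for all $i$,*

$$\Big|y_i-\sum_\ell c_\ell\big((WW^\top)^\ell b\big)_i\Big|\le N^{-c}\sum_\ell|c_\ell|\Big(\|(WW^\top)^\ell e_i\|+e^{-\Delta'}\sigma^{2\ell}\Big).$$

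**Theorem 3.2.** *Let $W$ be as in Section 2.1, let $\omega$ be any PMF on $\{0,\dots,\tau\}$, and let $1/N\le\epsilon\le1/2$. With high probability, in time $N^{1+o(1)}\epsilon^{-2}\sqrt{1+\Delta}$, one can compute embeddings $\mathbf U$ and $\mathbf V=W^\top\mathbf U$ of dimension $O(\epsilon^{-2}\log^3N)$ such that:*

*(i) for any two nodes on the same side, the cosine of their vectors is within $\epsilon$ of their MHS;*

*(ii) $|\mathbf U[u_i]\cdot\mathbf V[v_j]-P_{ij}|\le\epsilon\sqrt{H_{ii}H'_{jj}}$ for all $i,j$;*

*(iii) $\|\mathbf U[u_i]\|^2=(1\pm\epsilon)H_{ii}$ for all $i$.*

*The value of $\Delta$ need not be known.*

The square root has a geometric explanation. Divide the hop count into $h\approx\sqrt{\Delta'}$ steps, and divide the relevant spectrum into about $h$ windows. We call the part of $b$ in one window a *wave*. A wave varies slowly after rescaling, so a few linear solves advance it by a whole step. Advancing all waves at all nodes would still cost $mh^2$.

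However, the logarithm of a row norm is convex in time. At a given node, only the waves whose growth rate matches the current slope matter. These form a monotone staircase in the $h\times h$ grid of waves and times, and a staircase has $O(h)$ cells.

Three obstacles remain. The staircases are unknown. Each wave must be initialized accurately even where it is exponentially small. Finally, discarding cells must not destabilize a time-stepping scheme with signed coefficients. The next section handles all three.

## 4 A GENERAL SOLUTION

### 4.1 Algorithm

**Epochs.** Compute $\Lambda\in[\sigma^2,(1+1/N)\sigma^2]$ and let $A=WW^\top/\Lambda$. Fix $1\le\xi_0=O(\log N)$ such that $A_{ii}\ge e^{-\xi_0}$ for all $i$. For each power of two $T$, we treat the terms $T/2<\ell\le T$ separately. Put

$$\xi=\min(8\Delta'/T,\,4\xi_0),\qquad h=\lceil\sqrt{\xi T}\rceil,\qquad\delta=h/\xi.$$

The *row scale* at real time $t\ge0$ is

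$$\rho_i(t)=\max\big(\|A^{\delta t}e_i\|,\ e^{-ht}\big).\tag{2}$$

The function $\ln\rho_i$ is convex, vanishes at $0$, and has slopes in $[-h,0]$.

We fix a small parameter $L\ge\log_2N$ that also bounds the small quantities $\xi\ell_*$ and $D$ introduced below. We write $a\lesssim b$ for $a\le e^{O(L)}b$, and set

$$p=L^2,\qquad M=p^{20},\qquad R=L^5,\qquad R'=L^{c_1},$$

where $L$ and the large constant $c_1$ are integers.

We may assume that $T$ and $\Delta'$ exceed any fixed power of $L$, and hence that $h$ and $\delta$ do too. Shorter epochs are handled by direct multiplication, and enlarging $\Delta'$ this much costs only a small factor.

**Windows.** Fix $\chi\ge0$ supported in $[-1,1]$, with $\sum_{z\in\mathbb Z}\chi(y-z)=1$ and $|\chi^{(k)}|\le O(1)^{k+1}k!^2$. This is a standard Gevrey partition of unity. Let $\nu_z=e^{z/\delta}$ and $\chi_z(x)=\chi(\delta\ln x-z)$, with $\chi_z(0)=0$.

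**Levels.** Windows far below $\|A\|$ are expensive to resolve, so we remove nodes in levels. Let $r=2^{\sqrt{\log N}}$, $\zeta_j=-j\lceil\delta\ln r\rceil$ and $U_0=U$. Level $j$ has the matrix $A_j=A[U_j]$ and a fresh standard Gaussian vector $g_j$. Its *waves* are the pairs $(j,z)$ with integer $z$ satisfying

$$z_j^-:=\max(\zeta_{j+1}-\lceil\delta\rceil-2,\ -h)\le z\le\zeta_j.$$

The *height* $\mathrm{ht}(i)$ of $i\in U_j$ is the largest $z\in[z_j^--6,\zeta_j]$ for which the computed value of $|(\chi_z(A_j)g_j)_i|$ exceeds $N^{-c_2}$. Here $c_2$ is a large constant, and the height is $-\infty$ if there is no such $z$. Level $j$ is the last level if $z_j^-=-h$. Otherwise,

$$U_{j+1}=\{i\in U_j:\mathrm{ht}(i)\le\zeta_{j+1}-2\}.$$

Start from $b_0=b$ and $\ell_0=0$. For a large constant $c_3$, define

$$b'_j=b_j-\sum_{z=z_j^-}^{\zeta_j}\chi_z(A_j)b_j,\qquad\ell_{j+1}=\ell_j+\lceil\xi\ell_j+c_3\ln N\rceil,\qquad b_{j+1}=\big(A_j^{\ell_{j+1}-\ell_j}b'_j\big)\big|_{U_{j+1}}.$$

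Let $\ell_*$ be the value of $\ell_j$ at the last level, and let $v_j=A_j^{\ell_*-\ell_j}b_j$. There are $O(\sqrt{\log N})$ levels, so $\ell_*=(\log N)^{O(\sqrt{\log N})}$ is small. The vectors $b_j,b'_j,v_j$ have norm at most $1$.

**Signals.** Fix a wave $(j,z)$, which we suppress in the notation. Let $B=\delta(A_j/\nu_z-I)$. On the support of $\chi_z$, the eigenvalues of $B$ lie in $[-2,2]$. The wave carries the *signals*

$$\phi(t)=e^{tB}\chi_z(A_j)v,\qquad v\in\{g_j\}\cup\{(B/2)^av_j:0\le a<p\}.\tag{3}$$

The signal with $v=g_j$ is the *pilot*. Put $\bar\rho(t)=e^{-zt}\rho(t)$, and define the envelopes

$$\mathcal E^\kappa(t)=\inf_{s\ge0}e^{\kappa|t-s|}\bar\rho(s).\tag{4}$$

They increase with $\kappa$, and $\ln\mathcal E^\kappa$ is $\kappa$-Lipschitz in $t$. We measure signals against $\mathcal E^6$ and errors against $\mathcal E^7$.

**Time steps.** Let $S=\{i\in U_j:\mathrm{ht}(i)\le z+3\}$, and define

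$$q(x)=\sum_{k=2}^p\frac{x^k}{kM^{k-1}},\qquad\psi(x)=(1-x/M)^{-M}\sum_{a<p}\frac{(-q(x))^a}{a!}.$$

One step applies $\Psi=\psi(B[S])$. This matrix is a linear combination of $Z,\dots,Z^M$, where $Z=(I-B[S]/M)^{-1}$, and its coefficients have modulus at most $e^{O(p^2)}$. We apply $Z$ by the local solver of Lemma 4.3, which takes a vector of tolerances.

**Tolerances.** Let $x(t)$ denote the computed approximation of $\phi(t)$. The pilots at an integer time $t$ give the estimate

$$\hat\rho_i(s)=\max\Big(e^{-hs},\ \max_{(j,z)}e^{zs}\big|x^{\rm pilot}_{j,z}(t)_i\big|\Big),\qquad|s-t|\le1.\tag{5}$$

For a step of wave $(j,z)$ starting at time $t$, the tolerance is

$$\theta_i(t)=e^{-zt}\hat\rho_i(t)\,e^{-R'(J_i+L^2)},\qquad J_i=\max_\pm\big|\ln\hat\rho_i(t\pm1)-\ln\hat\rho_i(t)\mp z\big|.\tag{6}$$

We also use the windowed envelope

$$w(t)=\min_{|s-t|\le R}e^{7|s-t|}\bar\rho(s).$$

Its estimate $\hat w$ is obtained from $\hat\rho$ and scaled by $e^{O(L)}$, so that $w\le\hat w\lesssim w$. Finally, let

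$$\mathrm{shrink}(x,a)=\mathrm{sign}(x)\max(|x|-a,0),\qquad\varepsilon_k=\exp(kL^2-L^4).$$

**Algorithm 1 (one epoch).**

1. Build the levels and waves.
2. Compute $x(0),\dots,x(R)$ for every signal by Lemma 4.4. Record the estimates (5), and restrict $x(R)$ to $S$.
3. For $t=R,\dots,h-1$:
   - *Look ahead.* Starting from $x(t)$, apply $\Psi$ a total of $R+1$ times, to all signals in lockstep. Each step uses the tolerances (6), and its pilots supply the next estimate (5).
   - *Shrink.* Let $\tilde x$ be the first of these iterates, and let $2^k$ be the largest power of two dividing $t+1-R$. Set $x(t+1)=\mathrm{shrink}(\tilde x,\varepsilon_k\hat w(t+1))$.
4. Combine the stored states as in Eq. (11).

All vectors are stored sparsely, and tolerances are evaluated on demand.

### 4.2 Analysis

The first lemma justifies the decomposition into waves. Write $\mu_i(t)=\|e^{tB}\chi_z(A_j)e_i\|$.

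**Lemma 4.1.** *The following hold with high probability.*

*(i) At all integer times $t\le2h$, each pilot entry $|\phi_i(t)|$ is within a poly factor of $\mu_i(t)$.*

*(ii) Let $z\ge z_j^--6$. If $\mathrm{ht}(i)\ge z$, then $\rho_i(s)\ge e^{(z-1)s}/\mathrm{poly}$ for all $s\ge0$. Moreover, $\|A[\{i\in U_j:\mathrm{ht}(i)\le z\}]\|\le\nu_{z+2}$.*

*(iii) For all signals and integers $a,t\le L^{O(1)}$, the vectors $B^a\phi(t)$ can be computed to any normwise error $\exp(-L^{O(1)})$ in total time $N^{1+o(1)}h$.*

*(iv) For all integers $k\ge0$,*

$$\Big|A^{k+\ell_*}b-\sum_{(j,z)}A_j^k\chi_z(A_j)v_j\Big|\le N^{-c-1}\rho\big((k+\ell_*)/\delta\big)+e^{-\xi k}\mathbf 1.$$

We condition on these events from now on.

**Lemma 4.2.** *Let $\kappa\in\{6,7\}$ and $s,t\ge0$. Then $A\mathcal E^\kappa(t)\lesssim\mathcal E^\kappa(t)$, and on $S$,*

$$e^{sB[S]}\mathcal E^\kappa(t)\lesssim e^{49s/\delta}\mathcal E^\kappa(t+s),\qquad Z\mathcal E^\kappa(t)\lesssim\mathcal E^\kappa(t).$$

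*For $t\le3h$, we also have $|\phi(t)|\lesssim\mu(t)\lesssim\mathcal E^6(t)$.*

The next lemma gives a solver that works only near the nodes where the solution exceeds a tolerance.

**Lemma 4.3.** *Let $S\subseteq U$ and $\|A[S]\|+1/\mathrm{poly}\le a\le\mathrm{poly}$, and put $Q=(aI-A[S])^{-1}$. There is a small $D$, depending only on $N$ and these polynomial bounds, for which the following holds with high probability after $N^{1+o(1)}$ preprocessing.*

*Given a sparse vector $y$ and query access to $\theta\ge0$, one can compute $x=Q(y-d)$ with*

$$|d|\le8\theta+e^{-R'}Q|y|,\qquad Q|d|\le2Q|y|.$$

*Call $l$ hot if $2a(Q|y|)_l>\theta_l$. Call $i$ charged if $Q_{il}\ge e^{-D}$ for some hot $l$. Up to a small factor, the running time is $|\mathrm{supp}\,y|$ plus the total degree in $G$ of the charged nodes.*

The following three lemmas supply the initial states, the time step, and the estimate of the row scale.

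**Lemma 4.4.** *In total time $N^{1+o(1)}h$, one can compute, for all signals and integers $t\le R$, vectors satisfying $|x(t)-\phi(t)|\le e^{-L^4}\mathcal E^6(t)$.*

**Lemma 4.5.** *For $1\le k\le h$, $R\le t\le2h$ and $\kappa\in\{6,7\}$,*

$$|\Psi^k|\,\mathcal E^\kappa(t)\lesssim\mathcal E^\kappa(t+k),\qquad\big|\Psi^k(\phi(t)|_S)-\phi(t+k)\big|\lesssim2^{-p}\mathcal E^6(t+k).$$

**Lemma 4.6.** *Suppose that all pilots at an integer time $t\le2h$ have error at most $e^{-L^2/3}\mathcal E^7(t)$. Then the estimate (5) satisfies $\rho(s)\lesssim\hat\rho(s)\lesssim\rho(s)$.*

Together, these lemmas give the accuracy and the cost of Algorithm 1.

**Lemma 4.7.** *For all $t\le h$, we have $|x(t)-\phi(t)|\le e^{-L^2/2}\mathcal E^7(t)$. All recorded estimates satisfy the conclusion of Lemma 4.6. Every vector formed in a step starting at time $t$ is bounded in modulus by $e^{R'}\mathcal E^6(t)$.*

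**Lemma 4.8.** *Line 3 takes time $N^{1+o(1)}h$.*

## 5 A MATCHING LOWER BOUND

The directed $k$-Cycle hypothesis [4, 5] states that for every $\eta>0$ there is a $k$ such that directed $k$-cycles in $m$-edge graphs cannot be detected in randomized time $O(m^{2-\eta})$. The hypothesis is unproved, and other hypotheses of this kind have recently been refuted [6]. We therefore state our result as an unconditional reduction.

Fix $0<\gamma<2/3$. For each $m$, take any PMF with $\tau\le m$ and any $0<a<\Lambda\le m^{O(1)}a$ such that

$$\Delta_m:=\ln\big(f(\Lambda)/f(a)\big)=m^{\gamma+o(1)}.$$

Assume that these data are computable in time $m^{1+o(1)}$. Let $\mathcal G_m$ consist of the graphs with at most $m$ edges, $\sigma^2\le\Lambda$ and $\min_i(WW^\top)_{ii}\ge a$. By Eq. (1) and Theorem 3.2, those with polynomially bounded weights can be embedded to constant accuracy in time $m^{1+\gamma/2+o(1)}$.

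**Theorem 5.1.** *Fix any such family of PMFs, and let $0<\eta\le\gamma/2$. Suppose that for every fixed $c$, some randomized algorithm estimates within $1/4$ the MHS of up to $m^{\gamma/2}$ given pairs, on graphs in $\mathcal G_m$ with weights of at most $m^c$ units, in time $O(m^{1+\gamma/2-\eta})$. Then for every fixed $k$, directed $k$-cycles can be detected in randomized time $m^{2-\eta+o(1)}$.*

The reduction sends about $\sqrt{\Delta_m}$ waves through one graph, each from its own source. Weighted paths of different lengths then separate the waves again. One embedding thus answers about $\sqrt{\Delta_m}$ reachability questions.

## 6 RELATED WORK

**Network Embedding.** The measures studied here come from [1]. Cosines of exponential kernels also appear as communicability angles [7]. Random projections of matrix polynomials are used for embedding in [8, 9], at the cost of one multiplication per degree. Our final projection step is of this standard kind. The new part is Theorem 3.1.

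**Matrix Functions.** Polynomial and rational approximation give fast normwise algorithms for powers and exponentials [2, 3]. Xue and Ye [10] compute entire exponentials of essentially nonnegative matrices to entrywise relative accuracy, which requires at least quadratic time. Spectral slicing by Chebyshev expansion is classical. We bound powers of a rational time step through their Laplace kernels, following Brenner and Thomée [11].

**Entrywise Linear Solvers.** The closest algorithmic work is by Farfan, Ghadiri and Yang [12], who solve symmetric diagonally dominant M-matrix (SDDM) systems entrywise in almost-linear time. This covers resolvents, which correspond to the convergent Geometric PMF. Lemma 4.3 uses their low-diameter covers. It adapts the threshold-decay method, which they credit to Ghadiri, Nguyen and Yang, to node-dependent tolerances.

## 7 CONCLUSION

With polynomially bounded weights, normalized multi-hop similarity can be preserved for every PMF at a cost of about $\sqrt{1+\Delta}$ passes over the input. Under the $k$-Cycle hypothesis, no PMF admits a polynomially better bound in the regime of Section 5. In that regime, the PMF affects the worst-case exponent only through the number $\ln(f(\Lambda)/f(a))$. Lower bounds for $\Delta\ge m^{2/3}$ and a practical version of the algorithm remain open.

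## A PROOFS

We use two published tools.

**Theorem A.1 ([13, 14]).** *Consider a symmetric positive definite matrix with nonpositive off-diagonal entries and condition number poly. A linear system in this matrix can be solved to normwise relative error $e^{-b}$, with high probability, in time $\mathrm{nnz}\cdot(b\log N)^{O(1)}$.*

**Theorem A.2 ([12, Theorem 2.1]).** *Let $\mathcal L$ be an invertible integer SDDM matrix of dimension $\Theta(N)$, with $O(N)$ nonzero entries, all of size poly. With high probability, in time $N^{1+o(1)}$, one can find pairs of sets $I\subseteq O$ such that:*

- *every index lies in some $I$, and in a small number of the sets $O$;*
- *$\mathcal L^{-1}_{il}\ge\exp(-N^{o(1)})$ for $i,l\in O$;*
- *$\mathcal L^{-1}_{il}$ is smaller than every inverse polynomial for $i\in I$ and $l\notin O$.*

We never form $WW^\top$. Let $W_S$ consist of the rows of $W$ in $S$, with zero columns removed. Then $(aI-W_SW_S^\top)^{-1}$ is a block of the inverse of the sparse matrix

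$$\begin{pmatrix}aI&-W_S\\-W_S^\top&I\end{pmatrix},\tag{7}$$

to which Theorem A.1 applies.

To compute $\Lambda$, start with a poly upper bound $a$ on $\sigma^2$. The power method on $(aI-WW^\top)^{-1}$ estimates $a-\sigma^2$ within a factor of two. We can therefore reduce this gap by a constant factor, and $O(\log N)$ rounds suffice.

We also record that, for integers $k\ge0$ and reals $t\ge0$,

$$A^k\rho(t)\le\mathrm{poly}\cdot\rho(t+k/\delta),\qquad\|A_j^{\delta t}e_i\|\le\mathrm{poly}\cdot\rho_i(t).\tag{8}$$

Rounding $\delta t$ to an integer changes $\rho$ by a factor of at most $e^\xi=\mathrm{poly}$. For integer exponents, $0\le A_j^k\le A^k$ and $\|A^ke_i\|\le(A^k\mathbf 1)_i\le\sqrt n\,\|A^ke_i\|$. Together with $e^{-ht}\rho(s)\le\rho(s+t)$, these facts give (8).

**Proof of Lemma 4.1.** We proceed level by level.

(i) Given $U_j$, each pilot entry is Gaussian with standard deviation $\mu_i(t)$. Apply Gaussian tail and small-ball bounds and a union bound. The same argument covers the six auxiliary windows used to define heights.

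(ii) If $\mathrm{ht}(i)\ge z$, then $e_i$ has spectral mass at least $1/\mathrm{poly}$ on the eigenvalues of $A_j$ that are at least $\nu_{z-1}$. The first claim follows from (8).

If $\mathrm{ht}(i)\le z$, the projection of $e_i$ onto the eigenvalues above $\nu_{z+1}$ has norm at most $N^{-c_2}\mathrm{poly}$. So a unit vector $y$ supported on such nodes satisfies

$$y^\top A_jy\le\nu_{z+1}+N^{-2c_2}\mathrm{poly}\le\nu_{z+2}.$$

In particular, $\|A_{j+1}\|\le\nu_{\zeta_{j+1}}$, as the next level requires.

(iii) Let $\nu=\nu_{\zeta_j}$ and $Y=\min(1,2\xi)$. Change variables to

$$u(x)=\frac{Y\nu}{(1+Y)\nu-x}.$$

The matrix $u(A_j)$ has spectrum in $[0,1]$ and can be applied by Theorem A.1.

If $Y<1$, there is only one level. In all cases, every window has $x\ge(1-Y)\nu$ and $x\ge\nu/O(r)$. Thus $\delta\ln x$ is an analytic function of $u$ that varies by $O(1)$ on complex discs of radius $\Omega(1/(rh))$ around the points of a window. Each required filter therefore has $k$-th derivative in $u$ at most $\exp(L^{O(1)})\,O(rh)^kk!^2$.

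By Jackson's theorem, interpolation at $J$ Chebyshev nodes has error

$$\exp\Big(L^{O(1)}-\Omega\big(\sqrt{J/(rh)}\big)\Big).$$

So $J=rhL^{O(1)}$ suffices.

Apply the first $J$ Chebyshev polynomials in $2u(A_j)-I$ to the input vector. One fast cosine transform per node of $U_j$ converts the results to the Lagrange basis. Each interpolation node lies in at most two windows, so assembling all filters takes time $nJL^{O(1)}$. These operations amplify normwise errors by at most $\exp(L^{O(1)})$. The same procedure, with a small number of direct multiplications, computes $b_j$ and $v_j$.

(iv) Suppose that level $j$ is not the last. The vector $b'_j$ has spectrum below $\nu_{\zeta_{j+1}-2}/e$. By (ii), on $U_j\setminus U_{j+1}$ we have

$$|A_j^kb'_j|\le\mathrm{poly}\cdot e^{-k}\rho(k/\delta).$$

Let $d=\ell_{j+1}-\ell_j$. Classify walks by their last visit to $U_j\setminus U_{j+1}$ at a time at least $d$, and apply (8). For $k\ge d$ this gives

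$$|A_j^kb'_j-A_{j+1}^{k-d}b_{j+1}|\le\mathrm{poly}\cdot e^{-d}\rho(k/\delta)\le\mathrm{poly}\cdot N^{-c_3}\rho\big((k+\ell_j)/\delta\big).$$

At the last level, $b'_j$ has spectrum below $e^{-\xi}$. Summing over the levels proves (iv). □

**Proof of Lemma 4.2.** By (8), $A\rho(s)\lesssim\rho(s)$ for every $s$. This gives the first claim.

Let $C=A[S]/\nu_z$, so that $\|C\|\le e^{5/\delta}$ by Lemma 4.1(ii). We show that

$$C^k\mathcal E^\kappa(t)\lesssim\mathcal E^\kappa(t+k/\delta).\tag{9}$$

Fix $s'\ge0$.

- If $s'\ge k/\delta$, apply (8) to the bound $\mathcal E^\kappa(t)\le e^{\kappa|t+k/\delta-s'|}\bar\rho(s'-k/\delta)$.
- If $s'<k/\delta$, use $\mathcal E^\kappa(t)\le e^{\kappa t}\mathbf 1$. Bound the first $k-\lceil\delta s'\rceil$ factors by their norm and the others by (8). This gives $C^k\mathbf 1\lesssim e^{5(k/\delta-s')}\bar\rho(s')$.

In both cases the left side of (9) is $\lesssim e^{\kappa|t+k/\delta-s'|}\bar\rho(s')$. Taking the infimum over $s'$ proves (9).

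The matrix $e^{sB[S]}$ is the mean of $C^k$ when $k$ is Poisson with mean $s\delta$. For this $k$, we have $\mathbb E\,e^{\kappa|k/\delta-s|}\le2e^{\kappa^2s/\delta}$. This proves the bound on $e^{sB[S]}$. The bound on $Z$ follows from $Z=\int_0^\infty Me^{-Ms}e^{sB[S]}ds$.

Finally, an eigenvalue $\nu_ze^{y/\delta}$ of $A_j$ with $|y|\le1$ corresponds to an eigenvalue $\beta=y+O(1/\delta)$ of $B$. For $t\le3h$, the numbers $e^{t\beta}$ and $e^{ty}$ agree within a poly factor. Also $e^{ty}\le e^{|t-s|}e^{sy}$. By (8), $\mu(t)\lesssim e^{|t-s|}\bar\rho(s)$ for all $s$. The Cauchy–Schwarz inequality gives $|\phi|\lesssim\mu$. □

**Proof of Lemma 4.3.** *Preprocessing.* Measure $W$ in units. In the series $Q=\sum_ka^{-k-1}A[S]^k$, the terms beyond some poly index total less than $e^{-N}$. So we can round $a\Lambda$ to a rational with poly denominator while changing each entry of $Q$ by at most a factor of two, plus $O(e^{-N})$.

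Let $\mathcal M$ be the corresponding matrix (7). Round a large poly multiple of $\mathcal M^{-1}\mathbf 1$ to a positive integer vector $v$ with $\mathcal Mv>0$. Then $\mathrm{diag}(v)\mathcal M\,\mathrm{diag}(v)$ is SDDM. Clear denominators, pad with an identity block, and apply Theorem A.2. Restricting the cover to $S$ gives pairs $I\subseteq O$ with the same three properties for $Q$. The second property defines $D$.

Let $O^\circ$ consist of the nodes of $O$ whose $A[S]$-neighbors all lie in $O$. It is found by counting neighbors at the nodes of $V$. Splitting walks at their first visit to $j$ gives

$$Q_{il}\ge Q_{ij}Q_{jl}/Q_{jj}.\tag{10}$$

Neighbors $j,l$ have $Q_{jl}\ge1/\mathrm{poly}$. Hence $I\subseteq O^\circ$, and $Q_{il}$ is below every inverse polynomial for $i\in I$ and $l\notin O^\circ$. Assign to each node one pair whose set $I$ contains it.

*Rounds.* We maintain a residual $y'$, initially $y$, and we start with $x=d=0$. In each round, let $\beta=\|y'\|_\infty$ and consider the entries of modulus above $\beta/2$. Move such an entry $y'_l$ to $d$ if either

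- $|y'_l|\le\theta_l$, or
- the pair of $l$ has already been used in $\lceil4(D+R')\rceil+20$ rounds.

Let $y''$ consist of the other entries above $\beta/2$. Their pairs are now *used*. Let $S'$ be the union of the sets $O^\circ$ of these pairs. Solve $(aI-A[S'])x'=y''$, add $x'$ to $x$, and update the residual. The update affects only the used sets $O$. We stop when $y'=0$.

*Invariant.* Suppose first that the solve is exact, and let $x^+=(aI-A[S'])^{-1}|y''|$. The round replaces $y''$ by a vector supported outside $S'$ and bounded in modulus by

$$y^+=|y''|-(aI-A[S])x^+\ge0.$$

Since $Qy^+=Q|y''|-x^+$, the vector $Q(|y'|+|d|)$ does not increase. Outside $S'$ we also have $y^+\le aQy^+\le aQ|y''|\le\beta/8$.

Now perform each solve with residual error at most $e^{-D}\beta/\mathrm{poly}$. By (10), a round increases $Q(|y'|+|d|)$ by a factor of at most $1+1/\mathrm{poly}$. Only poly rounds perform a solve. So throughout the algorithm

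$$Q(|y'|+|d|)\le2Q|y|,$$

and each round multiplies $\beta$ by at most $3/4$.

*Error.* A move of the first kind at $l$ requires $\beta<2\theta_l$. These moves therefore total at most $8\theta_l$.

Suppose that the pair of $l$ was first used when $\beta=\beta_0$. The invariant gives $2(Q|y|)_l\ge e^{-D}\beta_0/2$. By the geometric decay of $\beta$, the moves of the second kind total at most $e^{-R'}(Q|y|)_l$.

*Time.* A node $l$ that uses its pair has $\theta_l<|y'_l|\le2a(Q|y|)_l$. It is therefore hot, and every node of its set $O$ is charged. Each pair is used a small number of times, and the sets $O$ have small overlap. A priority queue on the residual gives the stated time. □

**Proof of Lemma 4.4.** Let $S_0=\{i\in U_j:\mathrm{ht}(i)\le z-6\}$ and $S_1=U_j\setminus S_0$. By Lemma 4.1(ii), $\mathcal E^6(0)\gtrsim1$ on $S_1$. The normwise values from Lemma 4.1(iii) are therefore accurate enough there. We reconstruct the values on $S_0$ from them.

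The matrix $C_0=A[S_0]/\nu_z$ has norm at most $e^{-4/\delta}$. The two cases in the proof of (9) bound $C_0^k\mathcal E^6(0)$, up to a factor $e^{O(L)}$, by

$$e^{6(s'-k/\delta)}\bar\rho(s')\quad\text{and}\quad e^{-4(k/\delta-s')}\bar\rho(s'),$$

respectively. Both are at most $e^{-4k/\delta}e^{6s'}\bar\rho(s')$. Hence $C_0^k\mathcal E^6(0)\lesssim e^{-4k/\delta}\mathcal E^6(0)$.

Let $Q_0=(-B[S_0])^{-1}=\delta^{-1}\sum_kC_0^k$. Every power of $Q_0$ is a nonnegative series in $C_0$. Thus, uniformly in $a$,

$$Q_0^a\mathcal E^6(0)\lesssim\big(\delta(1-e^{-4/\delta})\big)^{-a}\mathcal E^6(0)\le3^{-a}\mathcal E^6(0).$$

Write $\phi^{(a)}=B^a\phi(t)$. The rows in $S_0$ of the identity $\phi^{(a+1)}=B\phi^{(a)}$ give

$$\phi^{(a)}|_{S_0}=Q_0\big(B_{S_0,S_1}\phi^{(a)}|_{S_1}-\phi^{(a+1)}|_{S_0}\big).$$

Run this recurrence downward, replacing $\phi^{(a_0)}|_{S_0}$ by zero for $a_0=L^6$. We have $|\phi^{(a_0)}|\lesssim2^{a_0}e^{6R}\mathcal E^6(0)$. So the truncation error is $\lesssim(2/3)^{a_0}e^{12R}\mathcal E^6(t)$, which is below the required bound.

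Apply $Q_0$ by Lemma 4.3 with $\theta=0$. Relative to $\mathcal E^6(0)$, each operation amplifies errors by at most $e^{O(L)}$. A large $c_1$ and a sufficiently accurate use of Lemma 4.1(iii) therefore make all other errors negligible. Each wave takes time $N^{1+o(1)}$. □

**Proof of Lemma 4.5.** We first bound $\psi$ on vertical lines. Let

$$q_\infty(x)=-M\ln(1-x/M)-x,\qquad\Pi(v)=e^{-v}\sum_{a<p}v^a/a!.$$

Then $\psi(x)e^{-x}=e^{q_\infty(x)-q(x)}\Pi(v)$ with $v=-q(x)$. Also,

$$1-\Pi(v)=\int_0^1\frac{e^{-sv}s^{p-1}v^p}{(p-1)!}\,ds.$$

Let $|\mathrm{Re}\,x|\le p$ and $y=\mathrm{Im}\,x$.

Suppose that $|y|\le p^{11}$. Then $|q_\infty-q|\le2^{-p}$ and $v=y^2/(2M)+O(p^{-7})$.

- If $|v|\le p/8$, then $|1-\Pi(v)|\le e^{|v|}|v|^p/p!\le2^{-p}$.
- Otherwise, the integrand has argument $O(p^{-7})$, and the integral has modulus at most $(|v|/\mathrm{Re}\,v)^p\le1.1$. Hence $|\Pi(v)|\le1$.

In both cases $|\psi(x)e^{-x}|\le1+O(2^{-p})$. The first case also shows that $\psi(\beta)e^{-\beta}=1+O(2^{-p})$ for $\beta\in[-2,2]$.

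Suppose instead that $|y|>p^{11}$. Put $\varsigma=(M/2)\ln(1+y^2/M^2)\ge p^2/3$. Then

$$|e^{-x}(1-x/M)^{-M}|\le e^{3p-\varsigma}.$$

The logarithm of the modulus of the polynomial factor in $\psi$ is at most $O(p\ln\varsigma)$ when $|y|\le M/4$. It is at most $O(p\ln M+p^2\ln(8|y|/M))$ otherwise. Both bounds are $o(\varsigma)$, so $|\psi(x)e^{-x}|\le e^{-\varsigma/2}$.

It follows that $\int|\psi(x)e^{-x}|^k\,dy=O(M)$ for $1\le k\le2^p$.

The function $\psi^k$ is a polynomial in $(1-x/M)^{-1}$ without constant term. So it has a representation $\psi(x)^k=\int_0^\infty\pi_k(s)e^{sx}ds$ for $\mathrm{Re}\,x<M$. Fourier inversion on the lines $\mathrm{Re}\,x=\pm p$ gives

$$|\pi_k(s)|\le O(M)e^{-p|s-k|}.$$

Integrating the bound of Lemma 4.2 against $|\pi_k|$ proves the first claim.

On $U_j\setminus S$, Lemma 4.1(ii) gives $\mathcal E^6(t)\gtrsim e^{3t}$, whereas $|\phi(t)|\lesssim e^{2t}$. Duhamel's formula and Lemma 4.2 therefore give, for $t\ge R$ and all $s\ge0$,

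$$\big|e^{sB[S]}(\phi(t)|_S)-\phi(t+s)\big|\lesssim e^{-R}e^{49s/\delta}\mathcal E^6(t+s).$$

Integrate against $\pi_k$. This shows that $\Psi^k(\phi(t)|_S)$ is within $e^{O(L)-R}\mathcal E^6(t+k)$ of the signal whose spectral multiplier is $\psi(\beta)^ke^{t\beta}\chi_z$. That signal differs from $\phi(t+k)$ by $\lesssim2^{-p}\mu(t+k)$. The second claim follows. □

**Proof of Lemma 4.6.** Each computed pilot is $\lesssim\mathcal E^7(t)\le e^7\bar\rho(s)$. Hence $\hat\rho\lesssim\rho$.

For the converse, note that Lemma 4.1(iv) holds for every unit vector $b$, with the same levels. Take $k=\lceil\delta s\rceil$ and $b$ parallel to $A^{k+\ell_*}e_i$. Using $e^{\xi\ell_*}\le e^L$, we obtain

$$\rho_i(s)\lesssim e^{-hs}+\max_{(j,z)}e^{zs}\mu_i(t).$$

By Lemma 4.1(i), we may replace $\mu_i(t)$ by the modulus of the exact pilot. Replacing that by the computed pilot costs at most $e^{O(L)-L^2/3}\rho_i(s)$, which the left side absorbs. □

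**Proof of Lemma 4.7.** We use induction on $t$, and we include the bound $|x(t)|\le e^{O(L^2)}\mathcal E^6(t)$ in the hypothesis.

*Look-ahead.* Suppose that the estimate at the start $t'$ of a step is valid. By convexity, $\ln\bar\rho_i$ has a subgradient at $t'$ of modulus at most $J_i+O(L)$. Hence

$$\theta(t')\le e^{-R'}\min_{s\ge0,\ |s-t'|\le R'}\bar\rho(s).$$

Splitting the infimum (4) at $|s-t'|=R'$ gives $\min(\theta,\mathcal E^6)\le e^{-R'}\mathcal E^7$.

The matrix $Z$ is a multiple of a matrix $Q$ from Lemma 4.3, with a factor between $1/\mathrm{poly}$ and poly. Suppose that an input satisfies $|y|\le\Gamma\mathcal E^6$, where $\Gamma\ge1$. The output is then $\lesssim\Gamma\mathcal E^6$. The discarded vector satisfies both

$$|d|\le aQ|d|\lesssim\Gamma\mathcal E^6\quad\text{and}\quad|d|\lesssim\theta+e^{-R'}\Gamma\mathcal E^6.$$

So the error of the solve is $\lesssim\Gamma e^{-R'}\mathcal E^7$.

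A look-ahead consists of $(R+1)M$ successive solves and $R+1$ linear combinations. Its total amplification is $\exp(L^{O(1)})$, with an exponent independent of $c_1$. For large $c_1$, all its vectors are therefore bounded by $e^{R'}\mathcal E^6$, and its $a$-th iterate is within $\varepsilon_{-1}\mathcal E^7$ of $\Psi^ax(t)$. By Lemmas 4.5 and 4.6, each iterate supplies a valid estimate for the next step.

*Shrinking.* Let $2^k$ be the largest power of two dividing $t-R$, and put $y=\Psi^{2^k}x(t-2^k)$. We prove, as part of the induction, that

$$|x(t)|\le|y|\quad\text{and}\quad|x(t)-y|\lesssim\varepsilon_k\mathcal E^7(t).\tag{$*$}$$

The times $t-2^{k-1},t-2^{k-2},\dots,t-1$ have exponents $k-1,k-2,\dots,0$. Telescope $(*)$ over these times and apply Lemma 4.5. The iterate before shrinking then satisfies

$$|\tilde x-y|\le e^{O(L)}\varepsilon_{k-1}\mathcal E^7(t)\le\varepsilon_k\hat w(t).$$

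So each entry of $x(t)$ lies between $0$ and the corresponding entry of $y$. This is the first part of $(*)$.

Apply this first part once for each nonzero binary digit of $t-R$. By Lemma 4.5, both $x(t)$ and $y$ are bounded by $e^{O(L^2)}\mathcal E^6(t)$. Consequently,

$$|x(t)-y|\le\min\big(2\varepsilon_k\hat w(t),\ e^{O(L^2)}\mathcal E^6(t)\big).$$

Since $\mathcal E^7\ge\min(w,e^R\mathcal E^6)$ and $R=L^5$, the second part of $(*)$ follows. Its constant does not grow during the induction.

Finally, telescope $(*)$ along the binary expansion of $t-R$. This gives

$$|x(t)-\Psi^{t-R}x(R)|\le e^{-L^3}\mathcal E^7(t).$$

Lemmas 4.4 and 4.5 complete the proof. □

**Proof of Lemma 4.8.** For steps starting before time $6R'$, we pay for all nodes and waves. Now consider a step starting at $t\ge6R'$. Let $[\alpha,\alpha']$ be the range of slopes of $\ln\rho_i$ on $[t-6R',t+6R']$. We claim that $i$ is charged in wave $(j,z)$ only if

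$$\mathrm{dist}(z,[\alpha,\alpha'])\le10(\alpha'-\alpha)+R'.$$

Suppose that the distance, call it $J$, is larger. On this time interval, the slopes of $\ln\bar\rho_i$ then have one sign, and their moduli lie in $[J,1.1J]$. Suppose also that $i$ is charged by a hot node $l$, so that $Z_{il}\ge e^{-O(L)}$.

The matrix $Z$ is the mean of $C^k$, where $k$ is geometric with ratio $\delta/(M+\delta)$. The terms with $k>\delta$ contribute at most $e^{-M/3}$ to any entry. So some $k\le\delta$ has $(C^k)_{il}\ge e^{-O(L)}$. By (8) and symmetry, for all $s\ge0$,

$$\bar\rho_l(s)\lesssim\bar\rho_i(s+k/\delta),\qquad\bar\rho_i(s)\lesssim\bar\rho_l(s+k/\delta).$$

It follows that $|\ln\bar\rho_l(s)-\ln\bar\rho_i(s)|\le1.2J$ for $|s-t|\le5R'$. In particular, $J_l\le3.6J$.

Since $l$ is hot, Eq. (6) and Lemma 4.7 give

$$\ln\mathcal E^6_l(t)\ge\ln\bar\rho_l(t)-3.7R'J.$$

On the other hand, take $s=t\pm5R'$ in (4), on the side where $\bar\rho_i$ is smaller. This gives

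$$\ln\mathcal E^6_l(t)\le\ln\bar\rho_l(t)+30R'+2.4J-5R'J.$$

The two bounds contradict each other, which proves the claim.

The slope of $\ln\rho_i$ is nondecreasing and stays in $[-h,0]$. Hence $\sum_t(\alpha'-\alpha)=O(R'h)$, and each node is charged for $O(R'h)$ pairs $(z,t)$. Each such pair accounts for a small number of solves, over all levels, signals and look-aheads. Summing the degrees gives $N^{1+o(1)}h$.

The support of each input vector is paid for by the operation that produced it. For each node and time, we store $\ln\hat\rho_i$ as an upper envelope of lines, with one line per nonzero pilot. A query for $\theta$ or $\hat w$ then takes $O(R)$ binary searches. □

**Proof of Theorem 3.1.** Absorb $\Lambda^\ell$ into $c_\ell$, noting that $\Lambda^\ell\le e\sigma^{2\ell}$. For $\ell$ in the current epoch, let $k=\ell-\ell_*$ and $t=\lfloor k/\delta\rfloor$. Expand

$$(1+\beta/\delta)^ke^{-t\beta}=\sum_a\gamma_{k,a}(\beta/2)^a.$$

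The left side is at most poly on the disc $|\beta|\le4$, so $|\gamma_{k,a}|\le\mathrm{poly}\cdot2^{-a}$. Let $x_{j,z,a}$ be the computed signal with $v=(B/2)^av_j$. The epoch outputs

$$\sum_{(j,z)}\sum_t\sum_{a<p}\Big(\sum_{k:\lfloor k/\delta\rfloor=t}c_{k+\ell_*}\nu_z^k\gamma_{k,a}\Big)x_{j,z,a}(t),\tag{11}$$

where $k+\ell_*$ ranges over the epoch. Computing the scalar coefficients takes time $\tau hN^{o(1)}$. The remaining work is proportional to the number of stored nonzero entries.

By Lemmas 4.2 and 4.7, Eq. (11) represents each vector $A_j^k\chi_z(A_j)v_j$ with error

$$\lesssim e^{-L^2/2}\nu_z^k\mathcal E^7(t)\lesssim e^{-L^2/2}\rho(\ell/\delta).$$

Now apply Lemma 4.1(iv). Its term $e^{-\xi k}$ and the floor $e^{-\xi\ell}$ in (2) are both at most $e^{-\xi\ell/2}$. By the choice of $\xi$, this is at most $e^{-2\Delta'}$ or at most $e^{-\ell}\|A^\ell e_i\|$. The error bound follows. There are $O(\log N)$ epochs, and each has $h=O(\sqrt{\Delta'})$.

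It remains to consider finite precision. Every rounding error is a relative perturbation of a quantity bounded above: normwise in Lemma 4.1, by $Q|y|$ in Lemma 4.3, or by an envelope elsewhere. All these bounds and their amplification factors are at most $\exp(L^{O(1)})$. Mantissas of $L^{O(1)}$ bits therefore suffice. □

**Proof of Theorem 3.2.** Take independent random signs $s_\ell$ and random sign vectors $g,g'$. Define

$$y=\sum_ks_{2k}\sqrt{\omega(2k)}\,(WW^\top)^kg+\sum_ks_{2k+1}\sqrt{\omega(2k+1)}\,(WW^\top)^kWg'.$$

Then $\mathbb E\,yy^\top=H$. For fixed $v$, the variable $v^\top y$ is a polynomial of degree two in independent signs. By hypercontractivity, it has exponential tails on the scale $\sqrt{v^\top Hv}$.

Let $\mathbf U$ consist of $d=O(\epsilon^{-2}\log^3N)$ independent copies of $y/\sqrt d$. Truncate at $O(\log N)$ standard deviations and apply a Chernoff bound. With high probability, $\|\mathbf U^\top v\|^2=(1\pm\epsilon/10)v^\top Hv$ for any fixed set of poly vectors $v$. Apply this to the $H$-normalized vectors $e_i$ and $We_j$, and to their pairwise sums and differences. Polarization gives (i)–(iii) for the exact columns.

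Compute the columns by Theorem 3.1, with a large $c$. For $v\ge0$, we have $\|W^\top v\|\ge\sigma\|v\|/\mathrm{poly}$. Hence the error in row $i$ of $\mathbf U$ is at most

$$N^{-4}\big(\sqrt{H_{ii}}+e^{-\Delta'}\sqrt{f(\sigma^2)}\big).$$

Double $\Delta'$ until all computed row norms exceed $e^{-\Delta'}\sqrt{f(\Lambda)}$. Since $f(\sigma^2)\le n\max_iH_{ii}$, this happens when $\Delta'=O(\Delta+\log N)$. At that point each row has error $O(N^{-4})\sqrt{H_{ii}}$.

Because $H\ge0$, we have $\sum_iW_{ij}\sqrt{H_{ii}}\le\sqrt{nH'_{jj}}$. So the rows of $\mathbf V$ also have negligible relative error. □

**Proof of Theorem 5.1.** The notation in this proof is local, and constants may depend on $k$.

*Reachability instances.* By color coding [15], it suffices to consider a graph with layers $0,\dots,k$ and edges between consecutive layers. The first and last layers are copies of each other. We must decide whether some node of layer $0$ is joined to its own copy by a path of length $k$. Directions can be ignored, because such a path must advance at every step.

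We process layer $0$ in groups $s_1,\dots,s_K$, with copies $t_1,\dots,t_K$, where $K=\lfloor\sqrt{\Delta_m}/\log^2m\rfloor$.

*A steep interval of $f$.* On $[a,\Lambda]$ we have $(\ln f)'\le\tau/a$. Consider the points $\Lambda-(\Lambda-a)2^{-i}$. After $O(\log m)$ of them, $\ln f$ is within $1$ of $\ln f(\Lambda)$. So two consecutive points $y$ and $y+g$ satisfy

$$y+2g=\Lambda,\qquad\ln\big(f(y+g)/f(y)\big)\ge\Delta_m/O(\log m).$$

Put $F(x)=f(y+gx)/f(y)$. This polynomial has nonnegative coefficients, $F(0)=1$, $\ln F(2)\le\Delta_m$, and $(\ln F)'\le m^{O(1)}$ on $[0,2]$. We will arrange that $WW^\top=yI+gX$, so that $H=f(y)F(X)$.

*The matrix $X$.* Let $w=m^{-c_4}$ for a sufficiently large constant $c_4$. Let $\lambda=\lceil2(k+2)\ln(1/w)\rceil$ and $x_j=e^{j/(4K)}$. Give the edges of the layered graph weight $w$. We attach paths whose edge weights lie in $[w^2,w]$.

From $t_i$, attach an *exit path* of $\beta_i=4\lambda K(4K-i)$ edges, ending at a node $u_i$. Choose its weights so that their product is

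$$P_i^{\rm out}=w^{20\lambda K^2}e^{-\lambda i^2/2}.$$

This is possible because the value lies in $[w^{2\beta_i},w^{\beta_i}]$. Add a twin leaf $u_i'$ with the same neighbor and edge weight as $u_i$. Completing the square gives

$$P_i^{\rm out}x_j^{-\beta_i}=Q_je^{-\lambda(i-j)^2/2},\qquad Q_j=w^{20\lambda K^2}e^{\lambda j^2/2-4\lambda Kj}.$$

From $s_j$, attach an *entry path* of $\alpha_j$ edges, ending at a node $o_j$. Set $X_{o_jo_j}=x_j$. All other diagonal entries of $X$ are zero. Choose the length and the weight product $P_j^{\rm in}$ so that

$$P_j^{\rm in}x_j^{-\alpha_j}=w^{-k-1/2}\big/\big(Q_j\sqrt{F(x_j)}\big).$$

Since $\ln(1/Q_j)=O(\Delta_m/\log^2m)$, the right side lies in $[e^{-\Delta_m},w^4]$. The intervals $[(w^2/x_j)^\alpha,(w/x_j)^\alpha]$ for $\alpha\ge2$ overlap consecutively. So a choice with $\alpha_j\le\Delta_m$ exists.

Writing $p_{ji}=P_j^{\rm in}P_i^{\rm out}x_j^{-\alpha_j-\beta_i}$, we obtain

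$$\sqrt{F(x_j)}\,p_{ji}=w^{-k-1/2}e^{-\lambda(i-j)^2/2}.\tag{12}$$

*The bipartite graph.* The matrix $yI+gX$ is diagonally dominant. For each edge $\{i,l\}$ of $X$, create a node of $V$ joined to $i$ and $l$ with weight $\sqrt{gX_{il}}$. Give each node of $U$ a private neighbor that supplies the rest of its diagonal entry.

Round the weights up to multiples of a sufficiently small unit $\sqrt\Lambda/m^{O(1)}$, treating twins equally. This changes path products by a factor $1+o(1)$, and it changes the diagonal of $X$ by at most $w$. The paths add $O(K\Delta_m)=o(m)$ edges. If the layered graph has size at most a suitable constant fraction of $m$, the result lies in $\mathcal G_m$.

*Eigenvectors.* The off-diagonal part of $X$ has norm $O(mw)$. So $X$ has an eigenvalue $x'_j=x_j+O(mw)$ for each $j$, and all its other eigenvalues are $O(mw)$. The unit eigenvector $\varphi_j$ for $x_j'$ can be chosen with $\varphi_j(o_j)=1-o(1)$. Also $F(x'_j)=(1+o(1))F(x_j)$.

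Expand the eigenvector equation in a Neumann series. It expresses $\varphi_j(u_i)/\varphi_j(o_j)$ as a sum over walks from $o_j$ to $u_i$ that never return to $o_j$. A step into a node $v$ contributes its edge weight divided by $x'_j-X_{vv}$.

Every such walk crosses entry path $j$ and exit path $i$. The first traversals of their edges contribute $(1+o(1))p_{ji}$ in total. Call all other steps *extra*. There are at least $k$ extra steps, and each contributes $O(Kw)$ in modulus.

A walk is determined by the positions and endpoints of its extra steps. Hence the walks with $e$ extra steps contribute at most $2p_{ji}(m^4w)^e$ in modulus. The walks with exactly $k$ extra steps correspond to the paths of length $k$ from $s_j$ to $t_i$. Each of these contributes a positive amount $\Theta(p_{ji}w^k)$.

By (12), if $j=i$ and such a path exists, then

$$\sqrt{F(x'_j)}\,|\varphi_j(u_i)|=\Omega(w^{-1/2}).$$

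In every other case, this quantity is at most $w^{1/4}$.

*Reading the answer.* The function $F$ equals $1+o(1)$ on the remaining eigenvalues. Thus $F(X)_{u_iu_i}\to\infty$ if $s_i$ reaches $t_i$ in $k$ steps, and $F(X)_{u_iu_i}=1+o(1)$ otherwise.

The vector $e_{u_i}-e_{u'_i}$ is an eigenvector of $X$ with eigenvalue $O(w)$. Therefore

$$s(u_i,u'_i)=1-\frac{1+o(1)}{F(X)_{u_iu_i}}.$$

This is $1-o(1)$ in the first case and $o(1)$ in the second, so an estimate within $1/4$ decides between them.

There are $O(m/K)=m^{1-\gamma/2+o(1)}$ groups. With logarithmically many repetitions per group, the total time is $m^{2-\eta+o(1)}$. □

## REFERENCES

[1] R. Yang, J. Shi, K. Huang, and X. Xiao. 2022. Scalable and Effective Bipartite Network Embedding. In *SIGMOD*.

[2] L. Orecchia, S. Sachdeva, and N. K. Vishnoi. 2012. Approximating the Exponential, the Lanczos Method and an Õ(m)-Time Spectral Algorithm for Balanced Separator. In *STOC*.

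[3] S. Sachdeva and N. K. Vishnoi. 2013. Approximation Theory and the Design of Fast Algorithms. arXiv:1309.4882.

[4] A. Lincoln, V. Vassilevska Williams, and R. Williams. 2018. Tight Hardness for Shortest Cycles and Paths in Sparse Graphs. In *SODA*.

[5] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. 2019. Algorithms and Hardness for Diameter in Dynamic Graphs. In *ICALP*.

[6] N. Fischer. 2026. The Hyperclique Hypothesis is False. arXiv:2611.03880.

[7] E. Estrada and N. Hatano. 2016. Communicability Angle and the Spatial Efficiency of Networks. *SIAM Review* 58.

[8] D. Ramasamy and U. Madhow. 2015. Compressive Spectral Embedding: Sidestepping the SVD. In *NeurIPS*.

[9] Z. Zhang, P. Cui, H. Li, X. Wang, and W. Zhu. 2018. Billion-Scale Network Embedding with Iterative Random Projection. In *ICDM*.

[10] J. Xue and Q. Ye. 2013. Computing Exponentials of Essentially Non-negative Matrices Entrywise to High Relative Accuracy. *Math. Comp.* 82, 1577–1596.

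[11] P. Brenner and V. Thomée. 1979. On Rational Approximations of Semigroups. *SIAM J. Numer. Anal.* 16.

[12] A. Farfan, M. Ghadiri, and J. Yang. 2025. Entrywise Approximate Solutions for SDDM Systems in Almost-Linear Time. arXiv:2511.16570.

[13] D. A. Spielman and S.-H. Teng. 2014. Nearly Linear Time Algorithms for Preconditioning and Solving Symmetric, Diagonally Dominant Linear Systems. *SIAM J. Matrix Anal. Appl.* 35.

[14] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. 2019. Perron-Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M-matrices, Graph Kernels, and Other Applications. In *SODA*.

[15] N. Alon, R. Yuster, and U. Zwick. 1995. Color-Coding. *J. ACM* 42.
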